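# The Price of Determinism for Ordered Subsets in Imaging Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Egiazarian, Golbabaee and Davies measured the advantage of minibatch SGD over projected gradient descent by the stochastic acceleration factor. For a forward operator $A$ with rows $a_i$, its largest value is $\Upsilon=\|A\|^2/\max_i\|a_i\|^2$. Reconstruction codes, however, often visit their minibatches in a fixed order, chosen once for the device and reused for every image and every prior. We ask how much of $\Upsilon$ such an order can retain. With one partition of the measurements, the worst-case speedup is bounded by a constant. In contrast, every operator has **two** partitions whose alternation achieves a speedup of order $\Upsilon/\log^2\Upsilon$, simultaneously for all images and all convex constraint sets. The squared logarithm is sharp: for some operators, no schedule whose period is a bounded number of data passes does better, whatever its minibatches and stable step sizes. The same two partitions give a deterministic method with momentum which attains the accelerated stochastic rate, up to the same factor, for all data and all convex regularizers.

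## 1 Introduction

Iterative image reconstruction is commonly accelerated by using only a part of the measurements in each step. We consider the linear model
$$b=Ax^\dagger+w,\qquad 0\ne A\in\mathbb R^{n\times d},$$
where $x^\dagger$ is the image, $w$ is noise, and $A$ has rows $a_1,\dots,a_n$. Prior knowledge is expressed by a closed convex set $\mathcal K\ni x^\dagger$, such as a total-variation ball. Given minibatches $S_t\subseteq[n]$, let $A_t$ and $b_t$ consist of the rows indexed by $S_t$. Starting from $x_0\in\mathcal K$, the projected minibatch iteration is
$$x_t=\mathcal P_{\mathcal K}\big[x_{t-1}-\eta_tA_t^T(A_tx_{t-1}-b_t)\big].\tag{1.1}$$

Tang et al. [19] analyzed (1.1) with random minibatches under restricted strong convexity. Put
$$\mu=\inf_{x\in\mathcal K\setminus\{x^\dagger\}}\frac{\|A(x-x^\dagger)\|^2}{\|x-x^\dagger\|^2},\qquad \rho=\max_i\|a_i\|^2,\qquad \Upsilon=\frac{\|A\|^2}{\rho}.$$
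Suppose $w=0$. One step of projected gradient descent (PGD) multiplies the squared error by at most $e^{-\mu/\|A\|^2}$. A data pass made of $n$ independently drawn rows multiplies it by at most $e^{-\mu/\rho}$ in expectation. The ratio of these exponents is $\Upsilon$. For a partition into $K$ minibatches, the corresponding ratio is the *stochastic acceleration* (SA) factor of [19],
$$\frac{\|A\|^2}{\max_k\|A_k\|^2}\le\min(K,\Upsilon).\tag{1.2}$$

The large SA factor of X-ray tomography is linked in [19] to the success of ordered-subsets methods [4, 9]. But those methods are deterministic. Their order is fixed in advance, and the image and the prior come afterwards. The analysis of SGD needs the opposite: the problem is fixed first, and fresh random minibatches are then drawn indefinitely.

The closest results on fixed orders concern the unconstrained Kaczmarz and Gauss–Seidel methods. Oswald and Zhou [14], following a suggestion of Kashin, used the solution of the Kadison–Singer problem [11] to find an order that removes the triangular-truncation logarithm of [13]. With the best relaxation parameter, their guarantee has the order of gradient descent. The explicit contraction bound of Yu and Diakonikolas [22] depends on the strictly triangular part of $AA^T$. For unit rows, that part has norm at least $(\Upsilon-1)/2$ in every order, so the bound gets worse as $\Upsilon$ grows. Sun and Ye [18] showed that cyclic coordinate descent can be far slower than its randomized version, and Lee and Wright [10] repaired their example with fresh random permutations. For composite problems, Huang et al. [6] obtained cyclic rates that match gradient descent in general, and match random sampling for highly heterogeneous data.

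Does a large SA factor guarantee anything for ordered subsets? Can one short, fixed order serve all convex priors at once? If so, what does giving up randomness cost? We answer these questions up to absolute constants.

### 1.1 Highlights of this work

#### 1.1.1 Two partitions recover stochastic acceleration

We first show that cycling through a single partition can lose the entire SA factor. Our main positive result is that a second partition repairs this for every operator.

> *Every forward operator has two ordered partitions whose alternation attains the SA factor up to a squared logarithm. The same pair works for every image and every convex prior.*

The loss does not depend on $n$ or $d$. With $K\lesssim\Upsilon/\log^2\Upsilon$ minibatches per partition, the speedup has the full order $K$. Two partitions drawn at random once, and then kept, also work, at the cost of one further logarithmic factor.

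#### 1.1.2 The exact price of a fixed order

We prove a matching limitation by constructing a convex cone adapted to any given schedule. Together, the results determine the speedup over PGD that can be guaranteed in terms of $\Upsilon$.

| Minibatch rule | Guaranteed speedup |
|---|---|
| Best single partition, repeated | $\Theta(1)$ |
| Best period of at most $R$ passes, for any fixed $R\ge2$ | $\Theta(\Upsilon/\log^2\Upsilon)$ |
| Fresh random rows [19] | at least $\Upsilon$ |

#### 1.1.3 Ordered subsets with momentum

As a side contribution, we combine the two partitions with a full-gradient snapshot and momentum. The resulting deterministic method has an $O(1/s^2)$ objective gap for arbitrary data and convex regularizers. The constant $\|A\|^2$ in the bound for FISTA [2] is replaced by $O(\rho\log^2(2\Upsilon))$.

### 1.2 Outline

Section 2 gives an operator on which a single partition fails, and Section 3 defines the deterministic counterpart of the SA factor. Section 4 contains the two-partition theorem and the matching limitation. Section 5 treats momentum, and Section 6 concludes. The proofs are in the appendices.

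## 2 A motivating example

Let $e_0,\dots,e_{2n+1}$ be the standard basis of $\mathbb R^{2n+2}$, and let $A^{(n)}$ have the rows
$$a_i=e_0+e_i,\qquad i\in[n].\tag{2.1}$$
Each measurement sees one pixel and a common background level. The last $n+1$ pixels are unobserved and must be inferred from the prior.

A nonempty minibatch has $\|A_t\|^2=|S_t|+1$. Hence $\Upsilon=(n+1)/2$, and every partition into $K$ equal parts has SA factor at least $K/2$. By (1.2), the operator is nearly ideal for SGD. Classical ordered subsets nevertheless gain only a constant. In the next statement, $\Gamma$ is the worst-case speedup of Definition 3.2.

**Proposition 2.1 (One partition is not enough).** *Let $n$ be even. If the minibatches of a schedule $\mathcal S$ form a partition of $[n]$, then $\Gamma(A^{(n)},\mathcal S)\le36$.*

The Gram matrix of (2.1) is of the type used by Sun and Ye [18]. The proposition, proved in Appendix A, adapts their phenomenon to arbitrary minibatches and step sizes.

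The cause of the failure guides the rest of the paper. Suppose the pixel errors are positive in the first half of the sweep and negative in the second. Then the background level can switch back and forth so as to cancel the residual of the current minibatch. The algorithm sees small residuals although the full residual is large. A good schedule must prevent this in every direction and on every time scale.

## 3 Notations and definitions

Vector norms are Euclidean, matrix norms are spectral, and $\log$ is the natural logarithm. We omit the factor $1/n$ used in [19], so our $\mu$ is their $n\mu_c$. For a proper closed convex function $h$, we write $\operatorname{prox}_h(y)=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$.

**Definition 3.1 (Schedule).** A schedule is a list $\mathcal S=(S_t,\eta_t)_{t=1}^T$ of minibatches covering $[n]$ and step sizes $\eta_t\ge0$ satisfying the stability condition $\eta_t\|A_t\|^2\le2$. It is repeated periodically in (1.1). Its length in data passes is $R=\frac1n\sum_t|S_t|$.

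**Definition 3.2 (Deterministic acceleration factor).** For a schedule $\mathcal S$, let
$$\Gamma(A,\mathcal S)=\inf\ \liminf_{s\to\infty}\ \frac{\|A\|^2}{\mu}\cdot\frac1{sR}\log\frac{\|x_0-x^\dagger\|^2}{\|x_{sT}-x^\dagger\|^2}.$$
The infimum is over all closed convex $\mathcal K$ and distinct $x_0,x^\dagger\in\mathcal K$ with $0<\mu\le\rho$, and the data are $b=Ax^\dagger$.

Thus $\Gamma$ is the guaranteed convergence exponent per pass, in units of the PGD exponent $\mu/\|A\|^2$. The condition $\mu\le\rho$ only excludes problems on which SGD already makes constant progress within a single pass.

## 4 Possibilities and limitations of ordered subsets

### 4.1 Partitions that see every path

Let $K$ be a power of two, and put $T=2K$ and $L=\log_2T$. A *pair* consists of two ordered partitions $S_1,\dots,S_K$ and $S_{K+1},\dots,S_{2K}$ of $[n]$. Their parts may have unequal sizes or be empty.

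For data $b$ and a path $u=(u_1,\dots,u_T)$ in $\mathbb R^d$, define
$$\widehat E(u)=\sum_{t=1}^T\|A_tu_t-b_t\|^2,\qquad E(u)=\frac1K\sum_{t=1}^T\|Au_t-b\|^2,\qquad V(u)=\sum_{t<\tau}\frac{\|u_\tau-u_t\|^2}{(\tau-t)^2}.$$
Here $\widehat E$ is the residual that the schedule sees along the path, and $E$ is what independent sampling would see on average. The roughness $V$ is a squared discrete $H^{1/2}$ seminorm.

**Definition 4.1 (Mixing pair).** For $\lambda\ge1$, a pair is *$\lambda$-mixing* if, for every $b\in\mathbb R^n$ and every path $u$,
$$\tfrac1{10}E(u)-2\lambda\rho L\,V(u)\ \le\ \widehat E(u)\ \le\ 3E(u)+6\lambda\rho L\,V(u).\tag{4.1}$$

In words, only a rough path can hide its residual from a mixing pair. The definition involves neither the prior nor the algorithm.

**Theorem 4.2 (Existence of mixing pairs).** *Let $A$ be any operator and $K$ any power of two.*

*(a) There is a $400$-mixing pair.*

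*(b) Let $0<\delta<1$. In each of the two partitions, assign every row independently to a uniformly random minibatch. With probability at least $1-\delta$, the pair is $\lambda$-mixing with $\lambda=8\log(8Kd/\delta)$.*

The proof, in Appendix B, applies a Kadison–Singer theorem on the space of paths. Part (a) is an existence statement. Polynomial-time versions of Kadison–Singer have recently appeared [5, 7], but we do not use them.

### 4.2 Convergence for all priors at once

Fix a $\lambda$-mixing pair and the step size
$$\eta=\Big(\frac{3\|A\|^2}{K}+1000\,\lambda\rho L^2\Big)^{-1}.\tag{4.2}$$
We also need the following weights, which do not depend on the data or the prior:
$$c_{t\sigma}=\sum_{\tau=\sigma}^T\frac1{(\tau-t)^2}\ \ (t<\sigma),\qquad \beta_t=\sum_{\sigma>t}c_{t\sigma}-\sum_{\sigma<t}c_{\sigma t},\qquad \omega_t=1-4\eta\lambda\rho L\beta_t.\tag{4.3}$$

**Theorem 4.3 (Progress in one period).** *We have $\eta\|A_t\|^2\le1$, $|\omega_t-1|\le0.01$ and $\sum_t\omega_t=T$. Let $h$ be any proper closed convex function, let $b$ and $x_0$ be arbitrary, and set*
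$$x_t=\operatorname{prox}_h\big[x_{t-1}-\eta A_t^T(A_tx_{t-1}-b_t)\big],\qquad t\in[T].$$
*Then, for every $z\in\operatorname{dom}h$,*
$$\frac{\eta}{10T}\sum_{t=1}^T\|Ax_t-b\|^2+2\sum_{t=1}^T\omega_th(x_t)\le2\eta\|Az-b\|^2+2Th(z)+\|x_0-z\|^2-\|x_T-z\|^2.\tag{4.4}$$

The left side contains the full residual, although no expectation has been taken. The proof, in Appendix C, shows that no convex prior can make the iterates rough enough to exploit the error term in (4.1). Taking $h$ to be the indicator of $\mathcal K$ gives our main positive result, proved in Appendix D.

**Theorem 4.4 (Two partitions suffice).** *Let $\mathcal S$ be a $\lambda$-mixing pair with step size (4.2). For every closed convex $\mathcal K$, all $x_0,x^\dagger\in\mathcal K$ with $\mu>0$, and every $w$, iteration (1.1) satisfies*
$$\|x_{sT}-x^\dagger\|^2\le\Big(1+\frac{\eta\mu}{20}\Big)^{-s}\|x_0-x^\dagger\|^2+\Big(\frac{42}{\mu}+2\eta\Big)\|w\|^2.\tag{4.5}$$
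*Consequently,*
$$\Gamma(A,\mathcal S)\ge\frac1{42}\Big(\frac3K+\frac{1000\,\lambda\log_2^2(2K)}{\Upsilon}\Big)^{-1}.\tag{4.6}$$
*In particular, every $A$ has a schedule of two partitions with $\Gamma(A,\mathcal S)\ge c\,\Upsilon/\log^2(2\Upsilon)$, where $c>0$ is an absolute constant.*

**Remark 4.5.** Take $\lambda=400$. As long as $K\log^2(2K)\le\Upsilon$, the bound (4.6) has order $K$. By (1.2), the fixed pair then matches the SA factor of the *best* partition into $K$ minibatches, up to an absolute constant.

### 4.3 The squared logarithm is necessary

One logarithm in Theorem 4.4 comes from bounding the values of a path by its roughness. The other comes from bounding the roughness of the iterates. Neither can be removed.

**Theorem 4.6 (Limitation of periodic schedules).** *There is an absolute constant $C$ with the following property. For every sufficiently large perfect square $n$, and every schedule $\mathcal S$ for $A^{(n)}$ of length $R\le\sqrt n$ passes,*
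$$\Gamma(A^{(n)},\mathcal S)\le C\,R\,\frac{\Upsilon}{\log^2\Upsilon}.$$

The minibatches may overlap and have any sizes, the rows may be used unequally often, and the step sizes may vary. The proof is in Appendix E. It constructs a closed curve of wrong images, each of which fits the minibatch currently in use, apart from a few large minibatches. When the prior is the cone generated by this curve, the iterates decay slowly. Fresh random rows achieve the speedup $\Upsilon$ on that same cone, so the loss is caused by fixing the order.

## 5 An accelerated ordered-subsets method

We now consider regularized reconstruction from arbitrary data:
$$x^\star\in\arg\min_x\big\{F(x):=\tfrac12\|Ax-b\|^2+g(x)\big\},$$
where $g$ is proper, closed and convex, and a minimizer is assumed to exist. The method below uses the snapshot of SVRG [8] and a momentum coupling of the kind introduced in Katyusha [1] and MiG [23]. A mixing pair takes the place of random sampling.

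> **Algorithm 1 (Accelerated ordered subsets).** Fix a $\lambda$-mixing pair, with $\eta$ and $\omega_t$ from (4.2) and (4.3). Choose $x^0=y^0\in\operatorname{dom}g$. For $s=0,1,2,\dots$:
>
> 1. Set $\theta_s=2/(s+44)$, $\gamma_s=\eta/(11\theta_sT)$, $q=A^T(Ay^s-b)$ and $x_0=x^s$.
> 2. For $t=1,\dots,T$, set $x_t=\operatorname{prox}_{\gamma_sg}\big[x_{t-1}-\eta A_t^TA_t(x_{t-1}-y^s)-\gamma_sq\big]$.
> 3. Set $x^{s+1}=x_T$ and $y^{s+1}=(1-\theta_s)y^s+\frac{\theta_s}{T}\sum_{t=1}^T\omega_tx_t$.

Each outer iteration costs three data passes.

**Theorem 5.1 (Accelerated rate).** *For every $b$, every $g$ and every $s\ge0$,*
$$F(y^s)-F(x^\star)\le\frac{43^2\,[F(y^0)-F(x^\star)]+22\,\eta^{-1}\|x^0-x^\star\|^2}{(s+43)^2}.$$

The proof is in Appendix F. With $\lambda=400$ and $K\le\Upsilon<2K$, we have $\eta^{-1}=O(\rho\log^2(2\Upsilon))$. In the range of Remark 4.5 we have $\eta^{-1}=O(\|A\|^2/K)$. There, Algorithm 1 satisfies the inequality that [19, Section 4.1] uses to *define* an optimal stochastic method.

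This does not contradict the lower bounds for deterministic finite-sum methods in [21]. Those concern components available only through an oracle, whereas our pair is designed from $A$.

## 6 Conclusion

The SA factor does predict what ordered subsets can achieve, provided that two suitable partitions are alternated. The pair can be chosen once for an imaging device, and it then serves every image and every convex prior. For periods of bounded length, the worst-case cost of fixing the order is a factor of order $\log^2\Upsilon$.

These results identify orders of growth. We have not optimized the constants, which are large, and we report no experiments. Theorem 4.6 concerns iteration (1.1) on a worst-case operator, so particular operators or other algorithms may do better. It shows that a period of $\Omega(\log^2\Upsilon)$ passes is necessary to remove the loss altogether. Whether such a period is sufficient remains open.

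## Appendix A. The proof of Proposition 2.1

Both negative results rest on the following lemma. In their proofs we discard empty minibatches, which do not move the iterate.

**Lemma A.1.** *Let $\mathcal S$ be a schedule and $e\in\ker A$ a unit vector. Let $v_1,\dots,v_T$ be orthogonal to $e$, put $v_0=v_T$, and let $W$ be their convex hull. Define*
$$\delta_t=\max_{v\in W}\big\langle v,\ v_{t-1}-v_t+\eta_tA_t^TA_tv_t\big\rangle.$$
*Suppose that $\|Av\|^2\ge m>0$ on $W$, and that $\sum_t\delta_t\le D$ with $D>0$. Then $\Gamma(A,\mathcal S)\le2\|A\|^2D/(Rm)$.*

*Proof.* For large $H$, put $z_t=He+v_t$, extended periodically. Let $\mathcal K$ be the closed convex cone generated by the $z_t$, and take $x^\dagger=0$ and $x_0=z_0$. With $B=\max_t\|v_t\|^2$,
$$\frac{m}{H^2+B}\le\mu\le\frac{\|A\|^2B}{H^2}.$$
So $0<\mu\le\rho$ for large $H$.

Projection onto a convex cone satisfies $\langle\mathcal P_{\mathcal K}y,z\rangle\ge\langle y,z\rangle$ for all $z\in\mathcal K$. Put $\xi_t=\langle x_t,z_t\rangle$, and write $x_{t-1}=\alpha(He+v)$ with $\alpha\ge0$ and $v\in W$. Then
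$$\xi_t\ge\langle x_{t-1},\,z_t-\eta_tA_t^TA_tv_t\rangle\ge\xi_{t-1}-\alpha\delta_t.$$
Also $\xi_{t-1}=\alpha(H^2+\langle v,v_{t-1}\rangle)$, with $|\langle v,v_{t-1}\rangle|\le B$. Hence
$$\xi_t\ge\big(1-\delta_tH^{-2}-O(H^{-4})\big)\xi_{t-1},$$
uniformly in $t$ and for either sign of $\delta_t$. Multiplying over $s$ periods gives
$$\|x_{sT}\|\,\|z_0\|\ge\xi_{sT}\ge\exp\big(-s(DH^{-2}+O(H^{-4}))\big)\|z_0\|^2.$$
Insert this and the lower bound on $\mu$ into Definition 3.2, and let $H\to\infty$. ∎

*Proof of Proposition 2.1.* List the rows in order of use, ordering each minibatch arbitrarily. Put $r_i=1$ on the first half of the list and $r_i=-1$ on the second. Let $c_t$ be the value of $r$ on the first row of $S_t$. We apply Lemma A.1 with $e=e_{2n+1}$ and
$$v_t=\sum_{i=1}^nr_ie_i-c_te_0.$$

Every $v\in W$ has $\langle a_i,v\rangle=r_i-c$ for some $|c|\le1$, so $\|Av\|^2=n(1+c^2)\ge n$.

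The sequence $c_t$ changes sign at most twice per period. The differences $v_{t-1}-v_t$ therefore contribute at most $4$ to $\sum_t\delta_t$. Moreover, $A_tv_t=0$ except for at most one minibatch, which contains both signs and contributes at most $4\eta_t|S_t|\le8$.

Taking $m=n$ and $D=12$ gives $\Gamma\le24(n+1)/n\le36$. ∎

## Appendix B. The proof of Theorem 4.2

We use two known results. The first is a selector form of the theorem of Marcus, Spielman and Srivastava [11].

**Theorem B.1 (Bownik [3, Theorem 1.5]).** *Let finitely many positive semidefinite matrices $X_j$ satisfy $X=\sum_jX_j\preceq I$ and $\operatorname{tr}X_j\le\varepsilon$. For any division of the indices into pairs, there is a set $J$ containing one index from each pair such that $\|\sum_{j\in J}X_j-\frac12X\|\le2\sqrt\varepsilon+\varepsilon$.*

**Theorem B.2 (Matrix Chernoff; a special case of [20, Theorem 1.1]).** *Let $X$ be a finite sum of independent positive semidefinite $d'\times d'$ matrices, each of norm at most $1/\lambda$, with $\mathbb EX=I$. Then $\frac12I\preceq X\preceq2I$ with probability at least $1-2d'e^{-\lambda/8}$.*

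The next lemma uses the iterated halving argument of [12, 3].

**Lemma B.3.** *Let $N$ be a power of two, and let $\ell_{ik}$, for $i\in[n]$ and $k\in[N]$, be linear functionals on $\mathbb R^{d'}$. Let $P$ be a quadratic form with $\ell_{ik}^2\le P$ for all $i,k$. Put $Q=\frac1N\sum_{i,k}\ell_{ik}^2$. For a choice of indices $k(i)$, put $\widehat Q=\sum_i\ell_{i,k(i)}^2$. Then*
$$\tfrac12(Q+\lambda P)\le\widehat Q+\lambda P\le2(Q+\lambda P)\tag{B.1}$$
*holds for some choice when $\lambda=400$. For any $\lambda>0$, it holds for independent uniform choices with probability at least $1-2d'e^{-\lambda/8}$.*

*Proof.* All the functionals vanish on the kernel of $P$, so we may assume that $P$ is positive definite.

Suppose that each $i$ has $m\ge2$ candidates $k$ left. Let $Q_m$ be $1/m$ times the sum of all remaining $\ell_{ik}^2$, and put $B_m=Q_m+\lambda P$. In coordinates where $B_m=I$, each rank-one form $\ell_{ik}^2/m$ has trace at most $1/(\lambda m)$. Pair up the candidates of each $i$, and keep those selected by Theorem B.1. This gives
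$$(1-\epsilon_m)B_m\le B_{m/2}\le(1+\epsilon_m)B_m,\qquad \epsilon_m=\frac4{\sqrt{\lambda m}}+\frac2{\lambda m}.$$
For $\lambda=400$,
$$\sum_{m=2,4,8,\dots}\epsilon_m=\frac{1}{5(\sqrt2-1)}+\frac1{200}<\frac12.$$
Halving from $m=N$ down to $m=1$ therefore proves (B.1).

For the random choice, use coordinates where $Q+\lambda P=I$. Each $\ell_{i,k(i)}^2$ then has norm at most $1/\lambda$. Split $\lambda P$ into deterministic pieces of norm at most $1/\lambda$, and apply Theorem B.2. ∎

**Lemma B.4.** *A path $u$ with mean $\bar u$ satisfies $\|u_t-\bar u\|^2\le L\,V(u)$ for every $t$.*

*Proof.* Let $\{t\}=I_0\subset I_1\subset\dots\subset I_L=[T]$ be the dyadic intervals containing $t$. Put $I_j'=I_{j+1}\setminus I_j$, and let $m_j$ be the mean of $u$ on $I_j$. Then $m_j-m_{j+1}$ is half the difference between the means on $I_j$ and $I_j'$. By Jensen's inequality,
$$\|m_j-m_{j+1}\|^2\le\frac1{4^{j+1}}\sum_{\sigma\in I_j,\,\tau\in I_j'}\|u_\sigma-u_\tau\|^2\le\sum_{\sigma\in I_j,\,\tau\in I_j'}\frac{\|u_\sigma-u_\tau\|^2}{(\sigma-\tau)^2}.$$
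Different values of $j$ involve different pairs $\{\sigma,\tau\}$. The claim follows from the Cauchy–Schwarz inequality over the $L$ levels. ∎

*Proof of Theorem 4.2.* **Choosing the pair.** Each row must choose two times $(t,t')\in[K]\times\{K+1,\dots,2K\}$, so it has $N=K^2$ candidates. On the $4Kd$-dimensional space of two paths $(u,u')$, define
$$\ell_{i,(t,t')}(u,u')=\langle a_i,u_t-\bar u\rangle+\langle a_i,u'_{t'}-\bar u'\rangle,\qquad P(u,u')=2\rho L\,\big(V(u)+V(u')\big).$$
Lemma B.4 gives $\ell^2\le P$. Lemma B.3 then provides times $(t_i,t_i')$ satisfying (B.1), with the value of $\lambda$ and the probability stated in the theorem. Put row $i$ into $S_{t_i}$ and $S_{t_i'}$. It remains to deduce (4.1) from (B.1).

**Comparing the two readings.** Fix $u$ and $b$, and define
$$v_t=u_t-\bar u,\qquad r=A\bar u-b,\qquad E_0=\frac1K\sum_t\|Av_t\|^2,\qquad \Pi=4\lambda\rho L\,V(u).$$
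Let $p_i=\langle a_i,v_{t_i}\rangle$ and $q_i=\langle a_i,v_{t_i'}\rangle$. Then
$$E(u)=E_0+2\|r\|^2,\qquad \widehat E(u)=\|p+r\|^2+\|q+r\|^2.$$

The means of $v$ over the two halves of the period are opposite, say $\bar v$ and $-\bar v$. Hence
$$Q(u,\pm u)=E_0\mp2\|A\bar v\|^2,\qquad \widehat Q(u,\pm u)=\|p\pm q\|^2,\qquad \lambda P(u,\pm u)=\Pi.$$
Applying (B.1) at these two points gives
$$\|p-q\|^2\ge\tfrac12(E_0-\Pi),\qquad\|p+q\|^2\le2E_0+\Pi,\qquad\|p\|^2+\|q\|^2\le2E_0+\Pi.$$
The last inequality follows by averaging the two upper bounds in (B.1).

**The upper bound.** We have
$$\widehat E(u)\le\tfrac32(\|p\|^2+\|q\|^2)+6\|r\|^2\le3E(u)+\tfrac32\Pi.$$

**The lower bound.** For any vector $y$, we have $\|y+2r\|^2\ge\frac12\|r\|^2-\frac17\|y\|^2$. Therefore
$$2\widehat E(u)=\|p-q\|^2+\|p+q+2r\|^2\ge\tfrac3{14}E_0+\tfrac12\|r\|^2-\tfrac9{14}\Pi\ge\tfrac15E(u)-\Pi.$$
This proves (4.1). ∎

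The last display shows why a second partition helps. The vector $r$ can cancel one reading of each measurement, but it cannot cancel the difference between two readings.

## Appendix C. The proof of Theorem 4.3

We use an earlier iterate as the comparison point, as Shamir and Zhang [17] do for the last iterate of SGD. The resulting roughness estimate is a discrete relative of the half-derivative time regularity of evolution variational inequalities [16].

**Step size and weights.** Apply (4.1) with $b=0$ to the path that equals $x$ at time $t$ and is zero elsewhere. Its roughness is at most $\frac{\pi^2}3\|x\|^2$, so
$$\|A_t\|^2\le3\|A\|^2/K+20\lambda\rho L\le1/\eta.$$
Next, $c_{t\sigma}\le2/(\sigma-t)$ and $\sum_{k=1}^{T-1}1/k\le L$. Thus $|\beta_t|\le2L$, and $\sum_t\beta_t=0$ by construction. Since $\eta\lambda\rho L^2\le10^{-3}$, the claims about $\omega_t$ follow.

**One step.** Put $\phi_t(x)=\eta\|A_tx-b_t\|^2+2h(x)$. Because $\eta\|A_t\|^2\le1$, the proximal-gradient inequality [2, Lemma 2.3] gives
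$$\|x_t-z\|^2\le\|x_{t-1}-z\|^2+\phi_t(z)-\phi_t(x_t)\qquad(z\in\operatorname{dom}h).\tag{C.1}$$

**Roughness of the iterates.** Write $E$, $\widehat E$ and $V$ for the values on the path $(x_1,\dots,x_T)$. Take $z=x_t$ in (C.1), sum over the steps $t+1,\dots,\tau$, and drop the nonpositive residual terms:
$$\|x_\tau-x_t\|^2\le\sum_{\sigma=t+1}^{\tau}\Big(\eta\|A_\sigma x_t-b_\sigma\|^2+2h(x_t)-2h(x_\sigma)\Big).$$
Divide by $(\tau-t)^2$ and sum over $1\le t<\tau\le T$. The term indexed by $(t,\sigma)$ receives the weight $c_{t\sigma}$, so
$$V\le\eta\sum_{k=1}^{T-1}\frac2k\sum_{\sigma=k+1}^T\|A_\sigma x_{\sigma-k}-b_\sigma\|^2+2\sum_t\beta_th(x_t).\tag{C.2}$$

For each $k$, define a delayed path by $u^k_\sigma=x_{\sigma-k}$ for $\sigma>k$ and $u^k_\sigma=x_{k+1-\sigma}$ for $\sigma\le k$. The underlying index map is $1$-Lipschitz and at most two-to-one. Hence $E(u^k)\le2E$ and $V(u^k)\le4V$.

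By the upper bound in (4.1), the inner sum in (C.2) is at most
$$\widehat E(u^k)\le6E+24\lambda\rho LV.$$
Consequently,
$$V\le12\eta LE+48\eta\lambda\rho L^2\,V+2\sum_t\beta_th(x_t).$$
The coefficient of $V$ on the right is below $\frac12$, so
$$V\le24\eta LE+4\sum_t\beta_th(x_t).$$

**The residual that the schedule sees.** Substituting this into the lower bound in (4.1) gives
$$\widehat E\ge\Big(\frac1{10}-48\eta\lambda\rho L^2\Big)E-8\lambda\rho L\sum_t\beta_th(x_t)\ge\frac E{20}-8\lambda\rho L\sum_t\beta_th(x_t).\tag{C.3}$$
Finally, sum (C.1) over the period. Every row is used exactly twice, so
$$\eta\widehat E+2\sum_th(x_t)\le2\eta\|Az-b\|^2+2Th(z)+\|x_0-z\|^2-\|x_T-z\|^2.$$
Inserting (C.3) and using $1/K=2/T$ proves (4.4). ∎

## Appendix D. The proof of Theorem 4.4

Let $h$ be the indicator of $\mathcal K$, take $z=x^\dagger$, and put $d_t=\|x_t-x^\dagger\|^2$. Summing (C.1) gives $d_T\le d_t+2\eta\|w\|^2$ for $t\in[T]$. Hence
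$$\|Ax_t-b\|^2\ge\frac\mu2d_t-\|w\|^2\ge\frac\mu2d_T-(1+\eta\mu)\|w\|^2.$$
By (4.4),
$$\Big(1+\frac{\eta\mu}{20}\Big)d_T\le d_0+\eta\Big(\frac{21}{10}+\frac{\eta\mu}{10}\Big)\|w\|^2.$$
Iterating over the periods and summing the geometric series proves (4.5).

If $\mu\le\rho$, then $\eta\mu\le1$, and so $\log(1+\eta\mu/20)\ge\eta\mu/21$. Since $R=2$, we obtain $\Gamma\ge\eta\|A\|^2/42$, which is (4.6). For the last claim, take $K\le\Upsilon<2K$ and use Theorem 4.2(a). ∎

## Appendix E. The proof of Theorem 4.6

Write $n=M^2$ and $N=\lceil RM\rceil$, so that $N\le\min(n,2RM)$. We construct the vectors required by Lemma A.1.

**Time slots.** Assign step $t$ to the slot
$$\kappa(t)=\Big\lfloor\frac1M\sum_{\sigma<t}|S_\sigma|\Big\rfloor\in\{0,\dots,N-1\},$$
and regard the slots as the cycle $\mathbb Z_N$. Call a minibatch *small* if it has at most $M$ rows, and *large* otherwise. There are at most $RM$ large minibatches. The small minibatches in any one slot have total size at most $2M$.

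Let $J$ be the set of rows used at most $2R$ times per period, so $|J|\ge n/2$. For $i\in J$, let $U_i\subseteq\mathbb Z_N$ be the set of slots in which a small minibatch uses row $i$. Then $|U_i|\le2R$, and each slot belongs to at most $2M$ of the sets $U_i$.

**A Green matrix.** Let $\Delta$ be the cyclic difference matrix, $(\Delta f)(k)=f(k)-f(k-1)$, and put
$$\Lambda=(\Delta^T\Delta)^{1/2},\qquad G=(\Lambda+M^{-1}I)^{-1}.$$
We have $\Delta^T\Delta=2(I-X)$, where $X$ is the average of the two cyclic shifts. The power series of $1-\sqrt{1-x}$ has nonnegative coefficients summing to one. Therefore $\Lambda=\sqrt2(I-Y)$ for a symmetric stochastic matrix $Y$, and
$$G^{-1}=(\sqrt2+M^{-1})(I-qY),\qquad q=\frac{\sqrt2}{\sqrt2+M^{-1}}<1.$$
So $G$ is circulant and entrywise nonnegative, with row sums $M$. Moreover, $\|\Delta G\|=\|\Lambda G\|\le1$. Its diagonal entries equal
$$G_0=\frac1N\sum_{j=0}^{N-1}\frac1{M^{-1}+2\sin(\pi j/N)}\ge\int_0^1\frac{dx}{M^{-1}+2\pi x}\ge\frac{\log n}{4\pi}.$$
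We take $n$ large enough that $G_0\ge8$.

**Equilibrium potentials.** For $i\in J$, let $f_i(k)$ be the probability that the killed Markov chain with transition matrix $qY$, started at $k$, visits $U_i$. This is the standard equilibrium potential of $U_i$; see, for example, [15]. We have $0\le f_i\le1$, with $f_i=1$ on $U_i$ and $f_i=qYf_i$ off $U_i$.

It follows that $\nu_i=G^{-1}f_i$ is nonnegative and supported on $U_i$. Since $G_0\nu_i(k)\le f_i(k)\le1$, every entry of $\nu_i$ is at most $1/G_0$.

Let $Z$ be the matrix with columns $\nu_i$. Its column sums are at most $2R/G_0$, and its row sums are at most $2M/G_0$. The Schur test and the row sums of $G$ give
$$\|Z\|^2\le\alpha:=\frac{4RM}{G_0^2},\qquad\sum_{i\in J}f_i(k)\le\frac{2M^2}{G_0}\le\frac n4.\tag{E.1}$$

**The curve.** Put $y_k=\sum_{i\in J}(1-f_i(k))e_i$. The increments $y_k-y_{k-1}$, for $k=1,\dots,N$, have the Gram matrix
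$$\Sigma=(\Delta GZ)(\Delta GZ)^T.$$
It satisfies $\Sigma\preceq\alpha I$ and $\Sigma\mathbf 1=0$. Thus $\alpha(I-\mathbf 1\mathbf 1^T/N)-\Sigma$ is positive semidefinite. Since $N\le n$, it is the Gram matrix of some vectors $\zeta_1,\dots,\zeta_N$ in the span of the unobserved pixels $e_{n+1},\dots,e_{2n}$. These vectors sum to zero.

Define $p_k=y_k+\zeta_1+\dots+\zeta_k$. Then $p_N=p_0$, and the increments of $p$ have Gram matrix exactly $\alpha(I-\mathbf 1\mathbf 1^T/N)$. Hence, for $0\le l<N$ and $1\le k\le N$,
$$\langle p_l-p_0,\ p_{k-1}-p_k\rangle=\alpha\Big(\frac lN-1_{\{k\le l\}}\Big)\le\alpha.\tag{E.2}$$

**Applying Lemma A.1.** Take $e=e_{2n+1}$ and $v_t=p_{\kappa(t)}$. We have $\langle a_i,p_k\rangle=1-f_i(k)$ for $i\in J$, and $\langle a_i,p_k\rangle=0$ for the other rows. By (E.1), every $v\in W$ satisfies $\sum_i\langle a_i,v\rangle\ge n/4$. The Cauchy–Schwarz inequality allows us to take $m=n/16$.

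During one period, $\kappa(t)$ moves forward around $\mathbb Z_N$ exactly once. The terms $\langle p_0,v_{t-1}-v_t\rangle$ sum to zero, so (E.2) yields
$$\sum_t\max_{v\in W}\langle v,v_{t-1}-v_t\rangle\le N\alpha\le\frac{8R^2n}{G_0^2}.$$

For a small minibatch, $A_tv_t=0$, because $f_i=1$ on $U_i$. For a large minibatch, the entries of $A_tv$ and $A_tv_t$ lie in $[0,1]$, so $\eta_t\langle A_tv,A_tv_t\rangle\le\eta_t|S_t|\le2$. We may therefore take $D=8R^2n/G_0^2+2RM$.

Since $\|A^{(n)}\|^2=2\Upsilon$, Lemma A.1 gives
$$\Gamma(A^{(n)},\mathcal S)\le64\,\Upsilon\Big(\frac{8R}{G_0^2}+\frac2{\sqrt n}\Big)\le\frac{CR\,\Upsilon}{\log^2\Upsilon}.\qquad∎$$

## Appendix F. The proof of Theorem 5.1

Fix $s$, and write $y=y^s$, $\theta=\theta_s$ and $\hat x=\frac1T\sum_t\omega_tx_t$. Define the convex function
$$\psi(x)=g(x)-g(y)+\langle A^T(Ay-b),x-y\rangle.$$
Then $\psi(y)=0$ and $F(x)-F(y)=\psi(x)+\frac12\|A(x-y)\|^2$.

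The inner loop is the iteration of Theorem 4.3 with data $Ay$ and $h=\gamma_s\psi$. We apply (4.4) with $z=x^\star$.

By Jensen's inequality and $0<\omega_t\le1.1$, the left side of (4.4) is at least
$$\frac{2\eta}{11\theta}\Big(\psi(\hat x)+\frac\theta2\|A(\hat x-y)\|^2\Big)\ge\frac{2\eta}{11\theta^2}\big(F(y^{s+1})-F(y)\big).$$
The last step uses $y^{s+1}-y=\theta(\hat x-y)$ and $\psi(y^{s+1})\le\theta\psi(\hat x)$.

Since $\theta\le1/22$, the first two terms on the right side satisfy
$$2\eta\|A(x^\star-y)\|^2+\frac{2\eta}{11\theta}\psi(x^\star)\le\frac{2\eta}{11\theta}\big(F(x^\star)-F(y)\big).$$
With $\epsilon_s=F(y^s)-F(x^\star)$, we conclude that
$$\frac{\epsilon_{s+1}}{\theta_s^2}+\frac{11}{2\eta}\|x^{s+1}-x^\star\|^2\le\frac{1-\theta_s}{\theta_s^2}\,\epsilon_s+\frac{11}{2\eta}\|x^s-x^\star\|^2.$$
Finally, $\theta_s^{-2}=(s+44)^2/4$ and $(1-\theta_s)/\theta_s^2=(s+42)(s+44)/4\le(s+43)^2/4$. Hence
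$$\frac{(s+43)^2}{4}\epsilon_s+\frac{11}{2\eta}\|x^s-x^\star\|^2$$
is nonincreasing in $s$, which proves the theorem. ∎

## References

1. Z. Allen-Zhu, *Katyusha: the first direct acceleration of stochastic gradient methods*, STOC, 2017.
2. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2 (2009).
3. M. Bownik, *Selector form of Weaver's conjecture and frame sparsification*, arXiv:2405.18235.
4. H. Erdoğan and J. A. Fessler, *Ordered subsets algorithms for transmission tomography*, Phys. Med. Biol. 44 (1999).
5. E. Ezeunala and H. Jiang, *Kadison–Singer in deterministic polynomial time*, arXiv:2609.17266.
6. X. Huang, K. Yuan, X. Mao and W. Yin, *Improved analysis and rates for variance reduction under without-replacement sampling orders*, arXiv:2104.12112.
7. A. Jadbabaie, A. Saberi and S. Sra, *Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time*, arXiv:2609.23855.
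8. R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, NIPS, 2013.
9. D. Kim, S. Ramani and J. A. Fessler, *Combining ordered subsets and momentum for accelerated X-ray CT image reconstruction*, IEEE Trans. Med. Imaging 34 (2015).
10. C.-P. Lee and S. J. Wright, *Random permutations fix a worst case for cyclic coordinate descent*, IMA J. Numer. Anal. 39 (2019).
11. A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. 182 (2015).
12. S. Nitzan, A. Olevskii and A. Ulanovskii, *Exponential frames on unbounded sets*, Proc. Amer. Math. Soc. 144 (2016).
13. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing 52 (1994).
14. P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727.
15. D. Revuz, *Markov Chains*, 2nd ed., North-Holland, 1984.
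16. G. Savaré, *Weak solutions and maximal regularity for abstract evolution inequalities*, Adv. Math. Sci. Appl. 6 (1996).
17. O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.
18. R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program. 185 (2021).
19. J. Tang, K. Egiazarian, M. Golbabaee and M. Davies, *The practicality of stochastic optimization in imaging inverse problems*, arXiv:1910.10100.
20. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
21. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.
22. R. Yu and J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, arXiv:2609.32034.
23. K. Zhou, F. Shang and J. Cheng, *A simple stochastic variance reduced algorithm with fast convergence rates*, ICML, 2018.
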